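\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Ass}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Does Biased Over-the-Air Federated Learning Minimize Anything? A Power-Control Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bias in over-the-air (OTA) federated learning (FL) is often accepted because training still minimizes a reweighted sum of the local losses. For truncated channel inversion, this rests on a detail: the threshold uses a worst-case bound on the gradient norm rather than the norm itself. We ask which local power-control rules keep such a \emph{structured} bias, and what happens under the others. We answer both questions for smooth non-convex objectives and all rules with a smooth, increasing mean response. With three or more devices, the bias is structured exactly when each response is linear at every amplitude that the other devices can cancel. With two devices, the responses must instead agree up to a rescaling of the input. Every other design admits objectives on which the loss of \emph{every} device tends to infinity almost surely, for every initialization and every constant step size. We determine the exact worst-case rate of such growth. We also prove that every unstructured design is universal: in high dimension, its mean dynamics can reproduce any smooth flow without rest points on a compact manifold, as an attractor. In particular, thresholding on the true gradient norm is structured only for two devices with equal path loss. Finally, we give a pre-scaler that uses the true norm, keeps the structure, and lowers the transmission variance.
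\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model from gradients supplied by $N$ devices. With $f_m$ the loss of device $m$, the goal is
\begin{align}
\min_{\w\in\R^d}F(\w),\qquad F(\w)\triangleq\frac1N\sum_{m\in[N]}f_m(\w).\tag{P}
\end{align}
Over-the-air (OTA) FL lets the wireless channel add the gradients. A common implementation is truncated channel inversion, in which a device inverts its channel unless the fade is too deep \cite{Zhu,Amiri}. When path losses differ, giving all devices equal weight forces the whole network down to the signal level of the weakest one.

Abrar and Michelusi \cite{AM,AMj} trade this noise for a \emph{structured} bias. Their mean update is the gradient of $\tilde F=\sum_mp_mf_m$ for fixed participation levels $p_m$, and their non-convex convergence bound is built on this fact. It holds because the truncation threshold is computed from a uniform bound on the gradient norm. A device with a small gradient therefore stays silent in rounds where it could afford to transmit. The bound may also be unknown, which led Xiang \emph{et al.} \cite{Xiang} to collect the norms over a digital side channel. A simpler remedy suggests itself: let each device threshold on its own gradient norm. This raises the question studied here. \emph{Which local power-control rules leave an objective that training minimizes, and what can training do under the rest?}

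Nonlinear processing of gradients is known to cause trouble in particular examples. Clipped gradients need not form a gradient field \cite{Song}, distributed clipping can stall far from the optimum \cite{Clip21}, and taking signs of skewed stochastic gradients can reverse the mean step \cite{EF}. The closest work is that of Charles and Rush \cite{CR}, who ask when local steps amount to descent on a surrogate loss. They give sufficient conditions on the losses and a two-client example with periodic orbits. To our knowledge, there is no characterization of the transmit rules that admit a surrogate, nor of what can happen without one.

We provide both, for any $N\ge2$ and device-dependent rules. Theorem~\ref{thm:dich} lists the structured designs and shows that under any other, the actual noisy iterates can drive all $N$ losses to infinity. Such a bias does not merely favor some devices over others. Theorem~\ref{thm:rate} gives the exact worst-case rate at which all losses can grow together. Theorem~\ref{thm:univ} shows that the mean dynamics can be arbitrary. It is in the spirit of universality results for markets \cite{Debreu}, potential wells \cite{Tao} and matrix games \cite{AFP}. The markets and games in those results grow with the target system, whereas here the network is given, two devices suffice, and only the model dimension grows. Section~\ref{sec:design} then shows how to use the gradient norm safely.

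\textit{Notation}: $[N]=\{1,\dots,N\}$, $\Delta_N$ is the probability simplex, $\|\cdot\|$ is the Euclidean norm, and $\e_i$ is the $i$th basis vector. ``Smooth'' means $C^\infty$, and ``$L$-smooth'' means having an $L$-Lipschitz gradient. The derivative of a function $u$ along a vector field $X$ is $Xu$.

\section{System Model and Structured Bias}
We use the network of \cite{AM}, with $N\ge2$. In round $t$ the PS broadcasts $\w_t$, and device $m$ computes $\g_{m,t}=\nabla f_m(\w_t)$. Gradients are full-batch, as in the experiments of \cite{AM}, so none of the effects below comes from data sampling.

\subsection{Local power control over a fading channel}
The PS receives
\begin{align}
\mathbf y_t=\sum_{m\in[N]}h_{m,t}\mathbf x_{m,t}+\mathbf z_t,\qquad\|\mathbf x_{m,t}\|^2\le dE_s,
\end{align}
where $h_{m,t}\sim\mathcal{CN}(0,\Lambda_m)$ and $\mathbf z_t\sim\mathcal{CN}(\mathbf0,N_0\mathbf I)$ are independent across devices and rounds. Put $S_m\triangleq\sqrt{d\Lambda_mE_s}$. A \emph{local rule} sends
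\begin{align}
\mathbf x_{m,t}=c_m(h_{m,t},\|\g_{m,t}\|)\,\g_{m,t},
\end{align}
where the complex scalar $c_m$ respects the energy limit. A \emph{design} consists of one rule per device and a post-scaler $\alpha>0$. With deterministic step sizes $\eta_t>0$, the update is
\begin{align}
\w_{t+1}=\w_t-\eta_t\hat\g_t,\qquad\hat\g_t=\mathrm{Re}(\mathbf y_t)/\alpha.\label{eq:upd}
\end{align}
The energy limit gives $\E[\|\hat\g_t\|^2|\w_t]\le Z$, where $Z\triangleq((\sum_mS_m)^2+dN_0)/\alpha^2$.

Define the \emph{mean gain} and the \emph{response} of device $m$ by
\begin{align*}
a_m(r)&\triangleq\E\,\mathrm{Re}[h_{m,t}c_m(h_{m,t},r)],&\psi_m(\g)&\triangleq a_m(\|\g\|)\g.
\end{align*}
We also write $\psi_m(r)=a_m(|r|)r$ for real $r$. The mean update is $\E[\hat\g_t|\w_t]=\V(\w_t)$, where
\begin{align}
\V(\w)\triangleq\frac1\alpha\sum_{m\in[N]}\psi_m(\nabla f_m(\w)).
\end{align}
We call $\dot\w=-\V(\w)$ the \emph{mean flow}.

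Let $G$ bound the gradient norms. Each of the following rules tries to send $\gamma_m\g_{m,t}/h_{m,t}$, for a pre-scaler $\gamma_m>0$.

\emph{Worst-case truncation} \cite{AM} transmits if and only if $|h_{m,t}|\ge\gamma_mG/\sqrt{dE_s}$. Its response is linear:
\begin{align}
\psi_m(r)=\alpha_mr,\qquad\alpha_m\triangleq\gamma_me^{-\gamma_m^2G^2/S_m^2}.\label{eq:wc}
\end{align}

\emph{Norm-aware truncation} transmits whenever the energy limit allows, that is, when $|h_{m,t}|\ge\gamma_m\|\g_{m,t}\|/\sqrt{dE_s}$. Then
\begin{align}
\psi_m(r)=\gamma_mr\,e^{-\gamma_m^2r^2/S_m^2}.\label{eq:na}
\end{align}

\emph{Saturated inversion} always transmits, and scales the signal down to the energy limit when necessary. Then
\begin{align}
\psi_m(r)=\int_0^{\gamma_mr}e^{-u^2/S_m^2}\,du.\label{eq:sat}
\end{align}

\subsection{Structured bias}
Under \eqref{eq:wc} with $\alpha=\sum_m\alpha_m$, one has $\V=\nabla\tilde F$ for
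\begin{align}
\tilde F(\w)=\sum_{m\in[N]}p_mf_m(\w),
\end{align}
with $p_m=\alpha_m/\alpha$. We ask for much less. Call a design \emph{structured} if some $\p\in\Delta_N$ satisfies
\begin{align}
\Big\langle\sum_mp_m\g_m,\ \sum_m\psi_m(\g_m)\Big\rangle\ge0\label{eq:str}
\end{align}
whenever all $\|\g_m\|\le G$. In words, one fixed reweighting $\tilde F$ never increases along the mean flow, whatever the local losses. The field $\V$ need not be a gradient.

\section{Convergence Analysis and Pre-Scaler Design}
We make two assumptions throughout.

\begin{Ass}\label{ass:f}
Each $f_m$ is $L$-smooth and bounded below, and $\|\nabla f_m\|\le G$ on $\R^d$. We call such losses \emph{admissible}.
\end{Ass}

\begin{Ass}\label{ass:psi}
Each $\psi_m$ is smooth on the closed ball of radius $G$, and the scalar response has $\psi_m'(r)>0$ for $|r|<G$. We set $a_m(0)=\psi_m'(0)$.
\end{Ass}

Admissible losses satisfy the assumptions of \cite{AM}, with data heterogeneity $\frac1N\sum_m\|\nabla f_m-\nabla F\|^2\le\kappa^2$ for $\kappa=G$. Assumption~\ref{ass:psi} always holds for \eqref{eq:wc} and \eqref{eq:sat}. For \eqref{eq:na} it holds exactly when $\gamma_m\le\gamma_{m,\max}\triangleq S_m/(\sqrt2G)$, which is the range over which \cite{AM} optimizes.

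\subsection{Main results}
Device $m$ delivers mean amplitudes up to $A_m\triangleq\psi_m(G)$. The other devices can cancel those below
\begin{align*}
\bar A_m\triangleq\min\Big\{A_m,\ \sum_{j\ne m}A_j\Big\}.
\end{align*}
Let $\rho_m(v)\triangleq a_m(0)\psi_m^{-1}(v)$ be the inverse response, normalized to have unit slope at zero.

\begin{theorem}[Dichotomy]\label{thm:dich}
A design is structured if and only if
\begin{align}
\begin{cases}
\rho_1(v)=\rho_2(v)\ \text{ for }|v|<\bar A_1=\bar A_2,&N=2,\\
\rho_m(v)=v\ \text{ for }|v|<\bar A_m,\ m\in[N],&N\ge3.
\end{cases}\tag{C}\label{eq:C}
\end{align}
Moreover, let $d\ge1$ and $\tau_T\triangleq\sum_{t<T}\eta_t\to\infty$.

(a) If the design is structured, then $p_m\propto a_m(0)$ in \eqref{eq:str}. If also $\sum_t\eta_t^2<\infty$, then for all admissible losses, almost surely, $\tilde F(\w_t)$ converges, each $f_m(\w_t)$ stays bounded, and
\begin{align*}
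\frac1{\tau_T}\sum_{t<T}\eta_t\|\nabla\tilde F(\w_t)\|^2\to0.
\end{align*}

(b) Otherwise, there are smooth admissible losses and $c>0$ such that, for every $\w_0$ and every bounded step-size sequence with $\tau_T\to\infty$, almost surely
\begin{align*}
\liminf_{T\to\infty}\frac{f_m(\w_T)}{\tau_T}\ge c\qquad\text{for every }m\in[N].
\end{align*}
\end{theorem}

\noindent The theorems are proved in the Appendix.

If $N\ge3$ and no device outweighs all the others together, \eqref{eq:C} says that every response is linear. In such networks the mean update of \cite{AM} is, up to its weights, the only structured one. A single nonlinear device is enough for (b).

\begin{corollary}\label{cor}
Suppose that all devices use \eqref{eq:na} with $\gamma_m\le\gamma_{m,\max}$, or that all use \eqref{eq:sat}. Whatever the pre-scalers, the design is structured if and only if $N=2$ and $\Lambda_1=\Lambda_2$.
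\end{corollary}
\begin{proof}
In both cases $\psi_m(r)=S_m\Psi(\gamma_mr/S_m)$, where $\Psi(u)=u-\beta u^3+O(u^5)$ and $\beta$ is $1$ or $1/3$. Hence
\begin{align*}
\rho_m(v)=S_m\Psi^{-1}(v/S_m)=v+\beta v^3/S_m^2+O(v^5).
\end{align*}
This is never the identity near zero, and two such functions agree if and only if the $S_m$ do.
\end{proof}

The failure of \eqref{eq:C} here is visible at arbitrarily small amplitudes, so $G$ may be replaced by any smaller number. For these two rules, Theorem~\ref{thm:dich}(b) and Theorem~\ref{thm:univ} below therefore hold with any prescribed heterogeneity bound $\kappa>0$.

Stationarity bounds do not detect this failure. For any design, $\V=\bar a\,(\nabla F+\mathbf b)$, where the scalar $\bar a(\w)$ lies between positive constants and $\mathbf b(\w)$ is a bounded bias. Since $\langle\nabla F,\V\rangle\ge\frac{\bar a}2(\|\nabla F\|^2-\|\mathbf b\|^2)$, the usual biased-SGD argument \cite{AS} still gives a bound with an initialization term, a variance term and a bias term. Theorem~\ref{thm:dich} shows that such a bound is compatible with every loss diverging. We therefore measure the losses directly. For a constant step size $\eta$, let
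\begin{align*}
H_T(\eta)\triangleq\sup\ \min_{m\in[N]}\E[f_m(\w_T)-f_m(\w_0)],
\end{align*}
where the supremum is over admissible losses and $\w_0$. This is the largest harm that $T$ rounds can do to all devices at once.

\begin{theorem}[Exact growth rate]\label{thm:rate}
Define
\begin{align}
\Gamma\triangleq\min_{\p\in\Delta_N}\max_{\|\g_m\|\le G}\frac{-1}\alpha\Big\langle\sum_mp_m\g_m,\sum_m\psi_m(\g_m)\Big\rangle.\label{eq:Gamma}
\end{align}
For every $\epsilon>0$ there is $T_0$ such that, whenever $\min\{T,\eta T\}\ge T_0$,
\begin{align}
\Gamma-\epsilon\ \le\ \frac{H_T(\eta)}{\eta T}\ \le\ \Gamma+\frac{\eta LZ}2.\label{eq:H}
\end{align}
Furthermore, let $\check\psi_m$ be the largest convex function below $\psi_m$ on $[-G,G]$, and let
\begin{align*}
\bar\Gamma\triangleq\max_{0\le u\le G}\ \frac{-u}\alpha\sum_{m\in[N]}\check\psi_m(u).
\end{align*}
Then
\begin{align}
\bar\Gamma-\frac{G\max_mA_m}\alpha\ \le\ \Gamma\ \le\ \bar\Gamma.\label{eq:env}
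\end{align}
\end{theorem}

Thus $H_T(\eta)=(\Gamma+o(1))\eta T$ as $\eta\to0$ and $\eta T\to\infty$. By \eqref{eq:str}, $\Gamma=0$ for structured designs and $\Gamma>0$ for all others. For comparable devices and $\alpha$ proportional to $N$, the gap in \eqref{eq:env} is $O(1/N)$. In large networks the rate is therefore given by a one-dimensional maximization.

One might hope that bounded trajectories still behave like optimization. The next result shows that they need not.

\begin{theorem}[Universality]\label{thm:univ}
Fix an unstructured design. Let $X$ be a smooth vector field without zeros on a compact $n$-manifold $M$ without boundary, with $(n+1)(n+8)/2\le d$. Let $\ell_1,\dots,\ell_N:M\to\R$ be smooth, and let $\delta>0$. Then there are smooth, bounded, admissible losses, an embedding $\iota:M\to\R^d$, and constants $c,C>0$, with $C$ as large as desired, such that:
\begin{enumerate}
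\item $-\V\circ\iota=c\,D\iota(X)$, so the mean flow on $\iota(M)$ is exactly the flow of $cX$;
\item trajectories of the mean flow that start near $\iota(M)$ approach it exponentially fast;
\item $|C^{-1}f_m\circ\iota-\ell_m|\le\delta$ on $M$, for every $m$.
\end{enumerate}
\end{theorem}

Both the motion of the model and the $N$ loss curves can thus be prescribed. A circle gives an attracting cycle on which all losses rise and fall together, by as much as desired ($d\ge9$). The suspension of a hyperbolic automorphism of the two-torus gives a chaotic attractor ($d\ge22$). The model size $d=814{,}090$ used in \cite{AM} allows every $n\le1271$. A field with zeros appears as a factor, after taking its product with a rotating circle. By \eqref{eq:track} in the Appendix, the noisy iterates follow these motions over any fixed time horizon as $\eta\to0$.

In contrast, a structured design realizes no such $X$, because $\tilde F$ strictly decreases wherever $\V\ne\mathbf0$ (Lemma~\ref{lem:class}). For two devices with norm-aware truncation, any difference in path loss therefore turns descent into universal dynamics.

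\subsection{Norm-aware pre-scaler design}\label{sec:design}
Condition \eqref{eq:C} constrains only the mean response. A device may still use its gradient norm, provided that it adjusts its pre-scaler to keep the response linear.

\begin{proposition}\label{prop}
Take a design \eqref{eq:wc} with $\alpha=\sum_m\alpha_m$. For $0\le r\le G$, let $\gamma_m(r)$ be the smallest positive solution of
\begin{align}
\gamma\,e^{-\gamma^2r^2/S_m^2}=\alpha_m.\label{eq:lin}
\end{align}
Norm-aware truncation with pre-scaler $\gamma_m(\|\g_{m,t}\|)$ has the same responses as \eqref{eq:wc}. The transmission variance of device $m$ is at most $\|\g_{m,t}\|^2/G^2$ times its value under \eqref{eq:wc}.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:lin} vanishes at $\gamma=0$ and is at least $\alpha_m$ at $\gamma=\gamma_m$. So $\gamma_m(r)$ exists and is at most $\gamma_m$, and the mean gain is $\alpha_m$. At gradient norm $r$, the old and new variances are $p_m^2r^2(\gamma_m/\alpha_m-1)$ and $p_m^2r^2(\gamma_m(r)/\alpha_m-1)$. By Bernoulli's inequality,
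\begin{align*}
\frac{\gamma_m(r)}{\alpha_m}=e^{\gamma_m(r)^2r^2/S_m^2}&\le\Big(\frac{\gamma_m}{\alpha_m}\Big)^{r^2/G^2}\\
&\le1+\frac{r^2}{G^2}\Big(\frac{\gamma_m}{\alpha_m}-1\Big).\qedhere
\end{align*}
\end{proof}

The proof of \cite[Thm.~1]{AM} uses only the mean and variance of $\hat\g_t$. Its bound and its optimized participation levels therefore carry over to this rule, with no additional signalling.

\section{Numerical Example}
We evaluate Theorem~\ref{thm:rate} for norm-aware truncation with $\gamma_m=\gamma_{m,\max}$ and the post-scaler of \cite{AM}, $\alpha=e^{-1/2}\sum_m\gamma_m$. The numbers come from the formulas, not from simulation.

Here $\psi_m(r)=\gamma_mG\,\Psi_0(r/G)$ with $\Psi_0(u)=ue^{-u^2/2}$. On $[0,1]$, the convex envelope of $\Psi_0$ is the line through $(1,e^{-1/2})$ that touches $\Psi_0$ at $u\approx-0.469$. Its slope is $c\approx0.6989$. For all $N$ and all path losses,
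\begin{align*}
\Gamma\le\bar\Gamma=\frac{\sqrt e\,(c-e^{-1/2})^2}{4c}\,G^2\approx0.00503\,G^2.
\end{align*}

Three devices with equal path loss nearly attain this value. Along one coordinate, give their losses the slopes $(G,-0.4G,-0.4G)$. Since $2\Psi_0(0.4)\approx0.738$ exceeds $\Psi_0(1)\approx0.607$, the two mild gradients outweigh the steep one, and the model advances at speed $0.0725\,G$. Now permute the slopes cyclically over successive stretches of equal length. Each loss then has mean slope $G/15$, so each grows at rate about $0.00483\,G^2$. For $G=10$, the value used in \cite{AM}, every loss rises by about $0.48\,\eta$ per round.

\section{Conclusion}
We have classified the local power-control rules with smooth increasing response under which biased OTA-FL descends a fixed reweighted loss. Every other design can drive all losses to infinity, has an exactly computable worst-case growth rate, and has universal mean dynamics. The worst-case threshold of \cite{AM} thus secures a property that stationarity bounds do not reveal, and Proposition~\ref{prop} retains it at lower variance. These are worst-case results. They do not say how often such losses arise in practice, and they do not cover encoders with memory, such as error feedback.

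\appendix

\subsection{Preliminaries}
The Jacobian $D\psi_m(\g)$ is symmetric. Its eigenvalue is $\psi_m'(\|\g\|)$ along $\g$ and $a_m(\|\g\|)$ on the orthogonal complement, so it is positive definite for $\|\g\|<G$. Hence
\begin{align}
\langle\g-\g',\psi_m(\g)-\psi_m(\g')\rangle>0\label{eq:mono}
\end{align}
for distinct $\g,\g'$ in the closed ball. Also, $\psi_m$ is a diffeomorphism between the open balls of radii $G$ and $A_m$, with
\begin{align}
\psi_m^{-1}(\bv)=\frac{\bv}{\hat a_m(\|\bv\|)},\qquad\hat a_m(v)\triangleq a_m(|\psi_m^{-1}(v)|).\label{eq:inv}
\end{align}
The function $\hat a_m$ is smooth, even and positive on $(-A_m,A_m)$. Define
\begin{align*}
\mathcal B&\triangleq\Big\{\bv\in\R^N:|v_m|<A_m\ \forall m,\ \sum_mv_m=0\Big\},\\
\Omega&\triangleq\Big\{\bxi\in(-G,G)^N:\sum_m\psi_m(\xi_m)<0\Big\}.
\end{align*}
The $m$th coordinate of $\mathcal B$ ranges over $(-\bar A_m,\bar A_m)$. The set $\Omega$ is open. It is also connected, being homeomorphic to a convex set.

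For any $\p\in\Delta_N$, the $L$-smoothness of $\tilde F$ gives
\begin{align}
\E[\tilde F(\w_{t+1})|\w_t]\le{}&\tilde F(\w_t)-\eta_t\langle\nabla\tilde F(\w_t),\V(\w_t)\rangle\nonumber\\
&+\eta_t^2LZ/2.\label{eq:desc}
\end{align}

We also need the standard comparison with the mean flow. The field $\V$ is bounded by $\sqrt Z$ and has some Lipschitz constant $L_V$. Let $\bar\w$ be the mean flow from $\w_0$, let $\eta$ be constant, and put $D_t=\|\w_t-\bar\w(\eta t)\|$. With the martingale $\mathbf m_t=\sum_{i<t}(\hat\g_i-\V(\w_i))$, we have
\begin{align*}
D_t\le\eta L_V\sum_{i<t}D_i+\eta\|\mathbf m_t\|+t\eta^2L_V\sqrt Z.
\end{align*}
The inequalities of Gronwall and Doob then give
\begin{align}
\E\max_{t\le\tau/\eta}D_t\le e^{L_V\tau}\sqrt Z\,\big(2\sqrt{\eta\tau}+\eta\tau L_V\big).\label{eq:track}
\end{align}

Finally, \emph{dilating} a loss by $R$ means replacing $f$ with $Rf(\cdot/R)$. This preserves the gradient bound and divides the Hessian by $R$.

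\subsection{Proof of Theorem~\ref{thm:dich}}
\begin{lemma}\label{lem:class}
(i) If $\p\ne\mathbf0$ and $\langle\p,\bxi\rangle\le0$ on $\Omega$, then $p_m\propto a_m(0)$ and \eqref{eq:C} holds.

(ii) Suppose \eqref{eq:C} holds and all $\|\g_m\|\le G$. Then $\sum_ma_m(0)\g_m$ and $\sum_m\psi_m(\g_m)$ either both vanish or have a positive inner product.
\end{lemma}
\begin{proof}
(i) For $\bv\in\mathcal B$, the vector $(\psi_m^{-1}(v_m))_m$ and its negative both lie in the closure of $\Omega$. Hence $\sum_mp_m\psi_m^{-1}(v_m)=0$ on $\mathcal B$. Differentiating along $\e_i-\e_j$ at $\bv=\mathbf0$ shows that $p_m/a_m(0)$ does not depend on $m$. Therefore
\begin{align*}
\sum_m\rho_m(v_m)=0\quad\text{on }\mathcal B.
\end{align*}
For $N=2$ this is \eqref{eq:C}, because $\rho_2$ is odd. For $N\ge3$, take distinct $i,j,l$ and differentiate along $\e_i-\e_j$ and then along $\e_i-\e_l$. This gives $\rho_i''(v_i)=0$ on $\mathcal B$. Since $\rho_i(0)=0$ and $\rho_i'(0)=1$, \eqref{eq:C} follows.

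(ii) By continuity, \eqref{eq:C} extends to $|v|=\bar A_m$. Relabel so that $A_1$ is largest. Then $\bar A_m=A_m$ for $m\ge2$. If $N\ge3$ and $\bar A_1=A_1$, all responses are linear and the two sums are equal. In the remaining cases $\bar A_1=\sum_{m\ge2}A_m$, and \eqref{eq:C} gives
\begin{align*}
\mathbf u\triangleq\psi_1^{-1}\Big(\sum_{m\ge2}\psi_m(\g_m)\Big)=\frac1{a_1(0)}\sum_{m\ge2}a_m(0)\g_m.
\end{align*}
The two sums are then $a_1(0)(\g_1+\mathbf u)$ and $\psi_1(\g_1)-\psi_1(-\mathbf u)$. Apply \eqref{eq:mono}.
\end{proof}

If the design is structured, taking $\g_m=\xi_m\e_1$ in \eqref{eq:str} shows that $\langle\p,\bxi\rangle\le0$ on $\Omega$. Part (i) then gives \eqref{eq:C} and $p_m\propto a_m(0)$. Part (ii) gives the converse.

\emph{Proof of (a).} By \eqref{eq:desc}, the process
\begin{align*}
\tilde F(\w_T)+\sum_{t<T}\eta_t\langle\nabla\tilde F,\V\rangle(\w_t)+\frac{LZ}2\sum_{t\ge T}\eta_t^2
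\end{align*}
is a supermartingale. It is bounded below, so it converges almost surely. The middle sum is nondecreasing and $\tilde F$ is bounded below, so this sum and $\tilde F(\w_T)$ both converge. Each $f_m(\w_t)$ is bounded, because all $p_m>0$ and all losses are bounded below. By Lemma~\ref{lem:class}(ii) and compactness of the gradient balls, every $\epsilon>0$ admits a $C_\epsilon$ with
\begin{align*}
\|\nabla\tilde F\|^2\le\epsilon+C_\epsilon\langle\nabla\tilde F,\V\rangle.
\end{align*}
Average with weights $\eta_t/\tau_T$, let $T\to\infty$, and then let $\epsilon\to0$.

\emph{Proof of (b).} The convex hull of $\Omega$ meets the open positive orthant. Otherwise a separating hyperplane would give $\p\ne\mathbf0$ with $\langle\p,\bxi\rangle\le0$ on $\Omega$, and the design would be structured by Lemma~\ref{lem:class}. So some finite convex combination of points of $\Omega$ has all entries positive.

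Take a smooth closed curve in $\Omega$ through these points and through $-\frac G2\mathbf1$. Parametrize it to dwell at the points in nearly the proportions of the convex combination. This gives a smooth $1$-periodic map $\bxi:[0,\infty)\to\Omega$ that equals $-\frac G2\mathbf1$ near $0$ and has $\int_0^1\xi_m>0$ for every $m$. Extend it by $-\frac G2\mathbf1$ to negative arguments, and define
\begin{align*}
f_m(\w)=\int_0^{\langle\w,\e_1\rangle}\xi_m(x/R)\,dx.
\end{align*}
For large $R$ these losses are admissible. They satisfy $f_m(\w)\ge c_1\langle\w,\e_1\rangle-C_1$ for some $c_1>0$. The range of $\bxi$ is a compact subset of $\Omega$, so $-\langle\V,\e_1\rangle\ge c_2>0$ on all of $\R^d$. Therefore
\begin{align*}
\langle\w_T-\w_0,\e_1\rangle\ge c_2\tau_T+\sum_{t<T}\eta_t\varepsilon_t,
\end{align*}
where the $\varepsilon_t$ are martingale differences with variance at most $Z$. For $t\ge1$ we have $\eta_t/\tau_{t+1}^2\le1/\tau_t-1/\tau_{t+1}$. As the steps are bounded, $\sum_t\eta_t^2/\tau_{t+1}^2<\infty$. Hence $\sum_t\eta_t\varepsilon_t/\tau_{t+1}$ converges almost surely. By Kronecker's lemma the last sum in the display is $o(\tau_T)$, and (b) holds with $c=c_1c_2$.\hfill$\square$

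\subsection{Proof of Theorem~\ref{thm:rate}}
\emph{Upper bound in \eqref{eq:H}.} Sum \eqref{eq:desc} over $t<T$, using the minimizing $\p$ in \eqref{eq:Gamma}. The minimum over $m$ is at most the $\p$-weighted average.

\emph{Lower bound in \eqref{eq:H}.} For a configuration $\g=(\g_1,\dots,\g_N)$, write $\V[\g]=\frac1\alpha\sum_m\psi_m(\g_m)$ and $r_m[\g]=-\langle\g_m,\V[\g]\rangle$. Let $\mathcal K\subset\R^N$ be the convex hull of the vectors $(r_m[\g])_m$, which is compact. By the minimax theorem,
\begin{align*}
\Gamma=\min_{\p\in\Delta_N}\max_{\mathbf r\in\mathcal K}\langle\p,\mathbf r\rangle=\max_{\mathbf r\in\mathcal K}\min_mr_m.
\end{align*}
So some finite mixture of configurations has mean $r_m\ge\Gamma$ for every $m$. At a cost of $\epsilon/3$, perturb them so that all $\|\g_m\|<G$ and $\V[\g]\ne\mathbf0$. Applying one orthogonal map to all vectors of a configuration leaves the $r_m$ unchanged. We may thus assume that every configuration lies in
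\begin{align*}
\mathcal C=\{\g:\|\g_m\|<G\ \forall m,\ -\V[\g]=s\e_1\text{ for some }s>0\}.
\end{align*}
In the coordinates $\psi_m(\g_m)$, the set $\mathcal C$ is convex. Dwelling at the configurations as before gives a smooth path $\g(\tau)\in\mathcal C$, $0\le\tau\le1$, constant near both ends, with
\begin{align*}
\int_0^1r_m[\g(\tau)]\,d\tau\ge\Gamma-2\epsilon/3\qquad\text{for every }m.
\end{align*}

Let $x(\tau)=\int_0^\tau\|\V[\g(\tau')]\|\,d\tau'$, which has positive derivative. Regard $\g_m$ as a function of $x$, and split it as $(\xi_m(x),\mathbf n_m(x))\in\R\times\R^{d-1}$. Extend it smoothly to $x\in\R$, with compact support and norm below $G$. For $\w=(x,\mathbf y)$, define
\begin{align*}
f_m(x,\mathbf y)=\int_0^x\xi_m+\big\langle\mathbf n_m(x),\,\delta\tanh(\mathbf y/\delta)\big\rangle,
\end{align*}
with $\tanh$ applied entrywise. These losses are bounded and have bounded Hessians. Also $\|\nabla f_m\|\le\|\g_m(x)\|+O(\delta)$, which is below $G$ for small $\delta$.

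On $\mathbf y=\mathbf0$ we have $\nabla f_m=\g_m(x)$. So $\bar\w(\tau)=(x(\tau),\mathbf0)$ solves the mean flow, and each $f_m$ increases along it by at least $\Gamma-2\epsilon/3$.

Dilate the losses by $R=\eta T$, which makes them admissible when $\eta T$ is large, and start at $\w_0=\mathbf0$. The points $\w_t/R$ follow \eqref{eq:upd} for the undilated losses with step size $1/T$. By \eqref{eq:track}, $\E\|\w_T/R-\bar\w(1)\|=O(T^{-1/2})$, with a constant independent of $\eta$ and $T$. The losses are $G$-Lipschitz, so
\begin{align*}
H_T(\eta)\ge\eta T\big(\Gamma-2\epsilon/3-O(T^{-1/2})\big).
\end{align*}

\emph{Upper bound in \eqref{eq:env}.} If all responses are linear, then $\Gamma=\bar\Gamma=0$ and both bounds hold. Assume otherwise, and let $s(u)=-\frac1\alpha\sum_m\check\psi_m(u)$, which is concave and continuous.

We have $\check\psi_m(0)\le0$. If equality holds, a line through the origin lies below the odd function $\psi_m$ and must equal it. Hence $s(0)>0$. Also $s(G)<0$. So $us(u)$ is maximized at some $u_*\in(0,G)$, with $s_*\triangleq s(u_*)>0$.

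Since $s(u)\le\bar\Gamma/u$ for $u>0$, with equality at $u_*$, the number $-s_*/u_*$ is a supergradient of $s$ at $u_*$. So there are subgradients $k_m$ of $\check\psi_m$ at $u_*$ with $\sum_mk_m=\alpha s_*/u_*$. They are nonnegative, because $\check\psi_m$ is minimal at $-G$. Take $p_m=k_m/\sum_jk_j$.

Consider any configuration with $\V=\V[\g]\ne\mathbf0$. Put $\e=-\V/\|\V\|$, $x_m=\langle\g_m,\e\rangle$ and $\bar x=\sum_mp_mx_m$. The point $(x_m,\langle\psi_m(\g_m),\e\rangle)$ lies on the chord joining $\pm(\|\g_m\|,\psi_m(\|\g_m\|))$. Therefore
\begin{align*}
\langle\psi_m(\g_m),\e\rangle\ge\check\psi_m(x_m)\ge\check\psi_m(u_*)+k_m(x_m-u_*).
\end{align*}
Summing over $m$ gives $\|\V\|/s_*+\bar x/u_*\le2$. Since $y(2-y)\le1$ for all $y$, we get $\|\V\|\bar x\le s_*u_*=\bar\Gamma$. The left side is the quantity maximized in \eqref{eq:Gamma}.

\emph{Lower bound in \eqref{eq:env}.} Choose independent random $\xi_m\in[-G,G]$ with $\E\xi_m=u_*$ and $\E\psi_m(\xi_m)=\check\psi_m(u_*)$. With $\g_m=\xi_m\e_1$, every $m$ satisfies
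\begin{align*}
\E\,r_m[\g]=\bar\Gamma-\frac{\mathrm{Cov}(\xi_m,\psi_m(\xi_m))}\alpha\ge\bar\Gamma-\frac{GA_m}\alpha.
\end{align*}
Averaging with any $\p\in\Delta_N$ gives the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:univ}}
Following Tao \cite{Tao}, we find a one-form that is positive on $X$, make it dual to $X$ by choosing a metric, and embed the manifold isometrically. The additional task here is to build that one-form from the prescribed gains of the devices. We steer the gains through gradient components that are normal to $M$ and cancel over the air.

We use two embedding theorems for compact $n$-manifolds. There is a smooth embedding in $\R^{2n}$ (Whitney). For any smooth Riemannian metric, there is a smooth isometric embedding in $\R^{(n+2)(n+3)/2}$ (Nash's theorem, with the dimension from \cite[Sec.~3.1.7]{Gromov}).

The next lemma gives two small functions, at least one of which is decreasing at each point. It begins with a general-position argument of the kind used for delay embeddings \cite{Takens}. Let $\Phi_\tau$ be the flow of $X$.

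\begin{lemma}\label{lem:ratchet}
For every $\tau_0>0$ there are smooth functions $U_0,U_1:M\to[0,\tau_0]$ and $\sigma:M\to[0,1]$ such that $XU_0\le-\frac12$ where $\sigma<1$, and $XU_1\le-\frac12$ where $\sigma>0$.
\end{lemma}
\begin{proof}
Since $M$ is compact and $X$ has no zeros, we may shrink $\tau_0$ until no orbit has period at most $\tau_0$. For each $x$, the points $x_j=\Phi_{j\tau_0/(n+1)}(x)$, $0\le j\le n+1$, are then distinct.

Embed $M$ in a Euclidean space, and let $E$ be the space of polynomials of degree at most $n+1$ there. These interpolate arbitrary values at $n+2$ distinct points. Hence
\begin{align*}
M\times E\ni(x,u)\mapsto\big(u(x_j)-u(x_0)\big)_{j=1}^{n+1}\in\R^{n+1}
\end{align*}
is a submersion. Its zero set has dimension $\dim E-1$, so its projection to $E$ has measure zero. Pick $u$ outside this projection. By compactness, after scaling $u$ we have $\max_j|u(x_j)-u(x_0)|\ge2\pi$ for all $x$. Thus $\sin u$ takes both values $\pm1$ on every orbit segment of duration $\tau_0$.

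Let $\beta\ge0$ be smooth and zero on $(-\infty,\frac12]$, with $\beta(1)>0$. Put $q_0=\beta(\sin u)$ and $q_1=\beta(-\sin u)$, and let $I_j(x,\tau)=\int_0^\tau q_j(\Phi_{\tau'}x)\,d\tau'$. Each $I_j(\cdot,\tau_0)$ is positive and continuous, so after scaling $\beta$ it is at least $\ln2$. Define
\begin{align*}
U_j(x)=\int_0^{\tau_0}e^{-I_j(x,\tau)}\,d\tau.
\end{align*}
Since $XI_j(x,\tau)=\partial_\tau I_j(x,\tau)-q_j(x)$, we obtain
\begin{align*}
XU_j=q_jU_j-1+e^{-I_j(\cdot,\tau_0)}.
\end{align*}
This is at most $-\frac12$ where $q_j=0$. Finally, let $\sigma$ be a smooth function of $\sin u$, with values in $[0,1]$, that equals $0$ for $\sin u\le-\frac12$ and $1$ for $\sin u\ge\frac12$.
\end{proof}

\emph{Step 1: a gain ratio that can be steered.} Let $\lambda_m=(\ln\hat a_m)'$, an odd function. Suppose that $\lambda_i(v_i)+\lambda_j(v_j)=0$ for all $\bv\in\mathcal B$ and $i\ne j$. If $N=2$, then $\hat a_1/\hat a_2$ is constant on $(-\bar A_1,\bar A_1)$. If $N\ge3$, the three equations for three distinct indices force $\lambda_m(v_m)=0$, so $\hat a_m$ is constant on $(-\bar A_m,\bar A_m)$. As $\rho_m(v)=v\,\hat a_m(0)/\hat a_m(v)$, both cases give \eqref{eq:C}, a contradiction.

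After relabelling, some $\bv^0\in\mathcal B$ therefore has $\lambda_1(v_1^0)+\lambda_2(v_2^0)\ne0$. By a small perturbation, we may assume that all its entries are nonzero. For $0\le\sigma\le1$, let
\begin{align*}
\bv(\sigma)=\bv^0+\epsilon_0\sigma(\e_1-\e_2),\qquad k(\sigma)=\frac{\hat a_1(v_1(\sigma))}{\hat a_2(v_2(\sigma))}.
\end{align*}
For a small $\epsilon_0$ of the right sign, $\bv(\sigma)$ stays in $\mathcal B$ with nonzero entries, and $k$ increases strictly from $k_0$ to $k_1$.

\emph{Step 2: the losses on $M$.} Take $U_0,U_1,\sigma$ from Lemma~\ref{lem:ratchet}. Through $\sigma$, regard $v_m$, $k$ and $b_m^0\triangleq\hat a_m(v_m)$ as functions on $M$. Define
\begin{align*}
\varphi_1&=\ell_1+K(U_1-U_0),\\
\varphi_2&=\ell_2+K(k_1U_0-k_0U_1),
\end{align*}
and $\varphi_m=\ell_m$ for $m\ge3$. Then
\begin{align*}
\sum_mb_m^0X\varphi_m={}&\sum_mb_m^0X\ell_m\\
&+Kb_2^0\big[(k_1-k)XU_0+(k-k_0)XU_1\big].
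\end{align*}
By Lemma~\ref{lem:ratchet}, the bracket is at most $-(k_1-k_0)/2$. The $b_m^0$ lie between positive constants that do not depend on $\tau_0$. Choose $K$ large and then $\tau_0$ small. On all of $M$ this gives
\begin{align}
\sum_mb_m^0X\varphi_m<0,\qquad|\varphi_m-\ell_m|\le\delta.\label{eq:neg}
\end{align}

\emph{Step 3: a metric and consistent gains.} Fix a background metric $|\cdot|_0$. For $x\in M$ and $\mathbf b\in\R^N$ near $\mathbf b^0(x)$, the covector $\omega=-\sum_mb_m\,d\varphi_m$ has $\omega(X)>0$ by \eqref{eq:neg}. Define an inner product on $T_xM$ by
\begin{align*}
|Y|_{\mathbf b}^2=\frac{\omega(Y)^2}{\omega(X)}+\Big|Y-\frac{\omega(Y)}{\omega(X)}X\Big|_0^2.
\end{align*}
It satisfies $\langle X,Y\rangle_{\mathbf b}=\omega(Y)$. In terms of the corresponding gradient,
\begin{align}
\sum_mb_m\nabla^{\mathbf b}\varphi_m=-X.\label{eq:dual}
\end{align}
At each $x$, consider the following $N$ equations in $\mathbf b$:
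\begin{align}
b_m=\hat a_m\Big(\sqrt{v_m^2+\epsilon^2b_m^2|\nabla^{\mathbf b}\varphi_m|_{\mathbf b}^2}\Big).\label{eq:fix}
\end{align}
They are smooth in $(x,\mathbf b,\epsilon)$ because $v_m\ne0$. At $\epsilon=0$ they read $\mathbf b=\mathbf b^0(x)$. By the implicit function theorem and compactness, for small $\epsilon>0$ they have a solution $\mathbf b(x)$ that is smooth on $M$ and tends uniformly to $\mathbf b^0$ as $\epsilon\to0$. Let $\mathsf g_\epsilon$ be the Riemannian metric $|\cdot|_{\mathbf b(x)}^2$.

\emph{Step 4: the embedding.} Fix an embedding $\iota_0:M\to\R^{2n}$, independent of $\epsilon$, with induced metric $\mathsf h$. Scale it down so that $\mathsf g_\epsilon-\mathsf h$ is positive definite for all small $\epsilon$. Write $\varphi_m=\tilde\varphi_m\circ\iota_0$, with $\tilde\varphi_m$ smooth and compactly supported. Now fix $\epsilon$ so small that also $\epsilon\max\|\nabla\tilde\varphi_m\|<G$ for all $m$.

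Let $\iota_1$ embed $(M,\mathsf g_\epsilon-\mathsf h)$ isometrically. Since $2n+(n+2)(n+3)/2\le d-1$, the map $\iota=(\iota_0,\iota_1,\mathbf0)$ embeds $(M,\mathsf g_\epsilon)$ isometrically in the hyperplane orthogonal to $\e_d$. Identify $M$ with its image. Let $\pi$ be the nearest-point projection on a tubular neighborhood, and put $\bnu=\w-\pi\w$. On this neighborhood define
\begin{align*}
f_m^1(\w)=\epsilon\varphi_m(\pi\w)+\frac{v_m}{b_m}(\pi\w)\,\langle\w,\e_d\rangle+\frac{K'}2\|\bnu\|^2.
\end{align*}
On $M$, its gradient is $\g_m=\epsilon\nabla^{\mathbf b}\varphi_m+(v_m/b_m)\e_d$. Equation \eqref{eq:fix} says that $\|b_m\g_m\|<A_m$ and $\hat a_m(\|b_m\g_m\|)=b_m$. By \eqref{eq:inv}, $\|\g_m\|<G$ and $\psi_m(\g_m)=b_m\g_m$. Using \eqref{eq:dual} and $\sum_mv_m=0$, we conclude that
\begin{align}
\V=\frac1\alpha\sum_mb_m\g_m=-\frac\epsilon\alpha X\qquad\text{on }M.\label{eq:onM}
\end{align}

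\emph{Step 5: attraction.} Near $M$ we have $\nabla f_m^1(\w)=\g_m(\pi\w)+K'\bnu+O(\|\bnu\|)$, with a constant independent of $K'$. The matrices $D\psi_m(\g_m)$ are uniformly positive definite on $M$, and $\V(\pi\w)$ is orthogonal to $\bnu$ by \eqref{eq:onM}. Expanding $\psi_m$ at $\g_m(\pi\w)$ gives, along the mean flow,
\begin{align*}
\frac d{d\tau}\frac{\|\bnu\|^2}2&=-\langle\bnu,\V(\w)\rangle\\
&\le-(c_3K'-C_3)\|\bnu\|^2+C_4\|\bnu\|^3.
\end{align*}
Here $c_3>0$ and $C_3$ do not depend on $K'$. Fix $K'>C_3/c_3$. Then $\|\bnu\|$ decays exponentially in a small neighborhood of $M$.

\emph{Step 6: global losses.} Let $f_m^0$ be $\epsilon\tilde\varphi_m$ applied to the first $2n$ coordinates of $\w$. It agrees with $f_m^1$ on $M$, so $|f_m^1-f_m^0|=O(\|\bnu\|)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\epsilon'$, and satisfies $|r\chi'(r)|\le\epsilon'$. This is possible because $\int_0^{\epsilon'}dr/r=\infty$. Put
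\begin{align*}
f_m=f_m^0+\chi(\|\bnu\|)\,(f_m^1-f_m^0),
\end{align*}
with $f_m=f_m^0$ outside the neighborhood. Where $\|\bnu\|\le\epsilon'$, the gradient $\nabla f_m$ is within $O(\epsilon')$ of a convex combination of $\nabla f_m^0$ and $\g_m(\pi\w)$. So $\|\nabla f_m\|\le G$ everywhere once $\epsilon'$ is small. The losses $f_m$ are smooth and bounded, have bounded Hessians, and equal $f_m^1$ near $M$.

Finally, dilate them by any sufficiently large $R$, which makes them $L$-smooth, and replace $\iota$ by $R\iota$. Claims 1--3 follow from \eqref{eq:onM}, Step 5 and \eqref{eq:neg}, with $c=\epsilon/(\alpha R)$ and $C=\epsilon R$.\hfill$\square$

\end{document}
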